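# Incentives for Effort beyond Self-Prediction: A Sharp Threshold for Workers Who Answer Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Peer Truth Serum for Crowdsourcing of Radanovic, Faltings and Jurca rewards unverifiable work using one answer per worker. If a fraction $\beta$ of the crowd works and the rest guess, the gain from working is proportional to $\beta$. Truthfulness rests on the self-predicting condition, which says that a correlation parameter $\Delta$ is at most 1.

We show that $\Delta=1$ is a sharp threshold. We consider all mechanisms that collect only one answer from each worker, do not know $\beta$ exactly, and read a batch of tasks whose size is fixed or satisfies an exponential moment bound. Suppose there are $k\ge3$ possible answers, $m$ conditionally independent workers per task and $n$ reference tasks, with $\beta^2m\sqrt n$ small. The best gain from working, per unit of payment scale, is of order $\beta\sqrt m$ if truthfulness is required up to $\Delta=1$. It is of order $\beta\sqrt m\,(\beta^2m\sqrt n)^{k-2}$ if truthfulness is required up to any $\Delta>1$. The exponent of $\beta$ thus jumps from $1$ to exactly $2k-3$.

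**Additional Key Words and Phrases:** Crowdsourcing; Mechanism Design; Peer Prediction; Lower Bounds

## 1. INTRODUCTION

A requester who cannot check answers can still pay workers for being consistent with each other. Two features of open platforms make this difficult. Many workers answer only once, so nothing can be learned about them individually. Moreover, an unknown share of them guess. Effort can take hold in such a crowd only if working already pays while few others work.

[Radanovic et al. 2016] address both difficulties with the Peer Truth Serum for Crowdsourcing (PTSC), which builds on [Dasgupta and Ghosh 2013]. It rewards agreement with a peer in inverse proportion to the frequency of the answer. They prove that payments of order $1/\beta$ make effort worthwhile when a fraction $\beta$ of the crowd is honest, a property they call *low-effort aversion*. Their truthfulness and optimality results assume *self-prediction*: the answer a worker finds is the one whose probability, as a peer's answer, rises by the largest factor. They measure this with a *self-predictor* $\Delta\le1$, and suggest adapting the number of tasks to loosen their conditions.

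Later work replaces self-prediction with other assumptions. Correlated Agreement [Shnayder et al. 2016] needs the signs of the correlations, or learns them from many tasks, and [Schoenebeck and Yu 2021] learn a scoring function. The mechanism of [Kamble et al. 2018] allows one answer per worker, for a homogeneous crowd and a sufficiently large batch. The determinant mechanism of [Kong 2020] is exactly truthful, but two workers must share $2k$ tasks.

On the negative side, a payment table that is fixed in advance and truthful for all self-predicting beliefs is essentially the Peer Truth Serum [Frongillo and Witkowski 2017; Faltings et al. 2017]. This does not restrict mechanisms that learn correlations from the batch. [Zheng et al. 2021] study when multi-task elicitation is possible, but not the strength of the incentives. The task bounds of [Kong 2026] and [Aznag et al. 2026] concern two agents who answer every task, so that payments must satisfy a data processing inequality. No such inequality is forced when each worker answers once.

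This leaves a basic question. Can a better mechanism keep the low-effort aversion of PTSC under a weaker condition than self-prediction?

### Contributions

We answer this question for $k\ge3$ answers and crowds made of guessers and conditionally independent informed workers. Mechanisms may be randomized and nonlinear. They may also choose the batch size adaptively, subject to the moment bound (3) below.

- **A tight threshold.** When $\beta^2m\sqrt n$ is small, moving from $\Delta=1$ to any $\Delta>1$ multiplies the best gain from effort by a factor of order $(\beta^2m\sqrt n)^{k-2}$. The loss occurs even if $\beta$ is known to lie in an arbitrarily short interval. Explicit mechanisms match the bounds in $\beta$, $m$ and $n$.
- **A loss that no fixed batch repairs.** A fixed-batch mechanism that is truthful beyond $\Delta=1$ gives no reward for honest effort when one of the $k$ answers is uninformative, even if everybody works.
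- **Robustness.** As $\beta\to0$, finitely many crowds already force the exponent $2k-3$. This remains so if lies may gain a small constant fraction of the reward for effort.
- **No alternative condition.** Suppose honesty must also be the best-paid profile after every evaluation, as under PTSC, and nearly perfect workers must be covered. Then a gain linear in $\beta$ is possible exactly for self-predicting crowds.

All proofs are in the Appendix.

## 2. THE TWO SIDES OF THE THRESHOLD

### 2.1. The mechanisms

PTSC gives report $z$ the expected payment $P(z|x)/P(z)-1$. Here $P$ is the distribution of a peer's answer and $x$ is the worker's own evaluation.

Inverse sampling [Haldane 1945] implements this exactly. If the peer did not answer $z$, pay $-1$. Otherwise read reference tasks until the first answer of one of them is $z$, and pay the number of tasks read, minus 1. We call this *sequential PTSC*.

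The next two mechanisms use a fixed batch. Let $h=\lfloor m/2\rfloor$. Let $p\in\mathbb R^k$ be the empirical distribution of $h$ peer answers, and $p'$ that of $h$ answers to reference task $0$.

> **ALGORITHM 1: Fixed-batch Peer Truth Serum**
>
> 1. Take one answer from each of the reference tasks $1,\dots,k-1$.
> 2. If these answers and the report $z$ are all different, pay $p(z)-p'(z)$. Otherwise pay 0.

> **ALGORITHM 2: Determinantal Peer Truth Serum**
>
> 1. For each reference task $i=1,\dots,n-1$, let $a_i$ and $b_i$ be the empirical distributions of two disjoint groups of $h$ answers.
> 2. For report $z$, with unit vector $e_z$, pay the average of
> $$\det[e_z,(a_i)_{i\in I}]\cdot\det[p-p',(b_i)_{i\in I}]$$
> over all sets $I$ of $k-1$ of these tasks.

Algorithm 1 is truthful under self-prediction. Algorithm 2 does not need that condition. It takes the determinant idea of [Kong 2020] and spreads the determinant over different workers.

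### 2.2. Example

Let the correct answer be uniform on $\{a,b,c\}$, and let guesses be uniform too. Suppose informed workers answer as follows.

| Correct answer | $a$ | $b$ | $c$ |
|---|---|---|---|
| $a$ | 15/30 | 14/30 | 1/30 |
| $b$ | 12/30 | 15/30 | 3/30 |
| $c$ | 3/30 | 1/30 | 26/30 |

The diagonal entry is the largest in every row and column. Nevertheless, under PTSC a worker who finds $a$ expects $0.26\beta$ for reporting $a$ and $0.31\beta$ for reporting $b$. The self-predictor is $31/26$. Algorithm 2 makes her truthful, but its reward for effort is proportional to $\beta^3$.

The difficulty is that $b$ is almost a stronger version of $a$. From single answers, a mechanism cannot distinguish a few accurate workers from a larger number of less accurate ones. An accurate worker who finds the weaker answer can therefore hold the same belief as a less accurate worker who finds the stronger one. If both are to be truthful, both must be indifferent. We show that these local ties constrain the payment rule everywhere.

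### 2.3. Application Example

Consider ten equally likely labels, two workers per task and $n=100$. Suppose that 2% of the workers label perfectly and the others guess uniformly. With the payment scale $\alpha$ defined in Section 3.4, sequential PTSC rewards effort with $0.06\alpha$. By Theorem 4.4, every mechanism that is truthful up to $\Delta=1.001$ rewards it with less than $4\cdot10^{-10}\alpha$.

## 3. FORMAL SETTING

### 3.1. Tasks

The answer space is $\mathcal X=\{1,\dots,k\}$ with $k\ge3$. Each task has a correct answer $\theta\in\mathcal X$, drawn independently from a distribution $\pi$ with full support. Each task is given to $m\ge2$ workers, and nobody answers twice. For a given worker, the others on her task are her *peers*, and the other tasks are *reference tasks*.

### 3.2. Workers

We use the model of [Dawid and Skene 1979], with guessers added. Each worker is independently *informed* with probability $\beta\in(0,1]$. Given $\theta$, informed workers draw independent *evaluations* from a confusion matrix $C(\cdot|\theta)$. The remaining workers guess independently from a distribution $\nu$.

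We call $(\pi,C)$ a *crowd* and $(\pi,C,\beta,\nu)$ a *population*. Define
$$R(x)=\sum_\theta\pi(\theta)C(x|\theta),\qquad J(x,y)=\sum_\theta\pi(\theta)C(x|\theta)C(y|\theta).$$
We assume that all the *frequencies* $R(x)$ are positive, and write
$$u_x(\theta)=\frac{C(x|\theta)}{R(x)}-1,\qquad \chi=\max_\theta\sum_xR(x)u_x(\theta)^2 .$$
For functions of $\theta$, let $\langle f,g\rangle=\sum_\theta\pi(\theta)f(\theta)g(\theta)$, with norm $\|\cdot\|$.

### 3.3. Workers' beliefs

When informed workers are honest, the prior and posterior beliefs about a peer's answer are
$$P(y)=\beta R(y)+(1-\beta)\nu(y),\qquad P(y|x)=\beta\frac{J(x,y)}{R(x)}+(1-\beta)\nu(y).$$

*Definition 3.1.* A population has *self-predictor at most* $\Delta$ if
$$\frac{P(y|x)}{P(y)}-1\le\Delta\left(\frac{P(x|x)}{P(x)}-1\right)\quad\text{for all }y\ne x.\tag{1}$$
It is *self-predicting* if this holds with $\Delta=1$. The value $\Delta=\infty$ means no restriction.

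This is the definition of [Radanovic et al. 2016], except that we permit equality and values above 1. When $\nu=R$, condition (1) reads
$$\langle u_x,u_y\rangle\le\Delta\|u_x\|^2.\tag{2}$$
It is then a property of the crowd alone.

### 3.4. Mechanisms

A mechanism receives a worker's report $z$ and the answers of her peers. It reads reference tasks one at a time, stops after $N$ of them, and pays $\tau_z$. Its stopping and payment rules are arbitrary and may be randomized. If it never stops, it pays 0.

A mechanism is *truthful* in a population if reporting her evaluation is a best response for an informed worker when the other informed workers do so. It is *$\Delta$-truthful* if this holds in every population with self-predictor at most $\Delta$.

The *effort premium* $G$ is the expected payment of an honest informed worker minus that of the best report made without solving the task. Honest effort pays when $G$ exceeds its cost.

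Since payments can be rescaled, we need a unit. Let $\mathbb E_0$ denote expectation when all other answers are independent draws from $R$.

*Definition 3.2.* For $n\ge1$, a mechanism is *$(\alpha,n)$-bounded at $R$* if
$$\mathbb E_0\big[\tau_z^2\,e^{N/n};\,N<\infty\big]\le e\,\alpha^2\quad\text{for every }z.\tag{3}$$

A *fixed-batch* mechanism, meaning one with $N\le n$, satisfies (3) if its payments are at most $\alpha$ in absolute value or in root mean square under $\mathbb E_0$. Adaptive mechanisms are also covered. For instance, summing a geometric series shows that sequential PTSC is $(3,100)$-bounded in Section 2.3, where its premium is $0.18$.

## 4. ANALYZING THE THRESHOLD

THEOREM 4.1. *Fix $k\ge3$ and a crowd with invertible $C$, and let $\nu=R$. Let $m\ge2$ and $n\ge k$ be integers with $\beta^2m\chi\sqrt n\le1$. Over all $\Delta$-truthful mechanisms that are $(\alpha,n)$-bounded at $R$,*
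$$\sup\frac G\alpha=\begin{cases}\Theta\big(\beta\sqrt m\big)&\text{if }0\le\Delta\le1,\\[2pt]\Theta\big(\beta\sqrt m\,(\beta^2m\sqrt n)^{k-2}\big)&\text{if }1<\Delta\le\infty.\end{cases}$$
*The implied constants depend only on $k$ and the crowd.*

The crowd in this theorem may be perfectly accurate. The loss comes from having to remain truthful for other crowds. In order of magnitude, the slightest relaxation of self-prediction costs as much as dropping it entirely.

### 4.1. Incentive Compatibility

The following two results allow any guessing distribution $\nu$.

PROPOSITION 4.2. *Under Algorithm 1, a worker with evaluation $x$ who reports $z$ expects*
$$(k-1)!\,\prod_yP(y)\cdot\left(\frac{P(z|x)}{P(z)}-1\right),$$
*and a guesser expects 0. The mechanism is 1-truthful, and $\mathbb E_0[\tau_z^2]\le2/h$.*

PROPOSITION 4.3. *Under Algorithm 2 with $n\ge k$, a worker with evaluation $x$ who reports $z$ expects*
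$$(k-1)!\,\beta^{2k-3}\det J\cdot\frac{\mathbb 1_{z=x}-P(x)}{R(x)},\tag{4}$$
*and a guesser expects 0. The mechanism is $\infty$-truthful, strictly so if $C$ is invertible, and*
$$G=(k-1)(k-1)!\,\beta^{2k-3}\det J,\qquad\mathbb E_0[\tau_z^2]\le2k^3\left(\frac{k-1}{n-1}\right)^{k-2}h^{-(2k-3)}.$$

### 4.2. Low-effort aversion

We now bound the premium of every mechanism. The designer may know $\pi$ and $R$, and may know that guesses follow $R$.

THEOREM 4.4. *Let $k\ge3$, fix $\pi$ and $R$, and let $\nu=R$. Consider a mechanism that is $(\alpha,n)$-bounded at $R$. The following hold for every crowd with these $\pi,R$ and every $\beta$ with $\beta^2m\chi\sqrt n\le1$.*

*(a) $G\le5\alpha\beta\sqrt{m\chi}$.*

*(b) Let $\Delta>1$ and let $B\subseteq(0,1)$ be a nonempty open interval. Suppose the mechanism is truthful for all crowds with these $\pi,R$ that satisfy (2), whenever the informed fraction lies in $B$. Then*
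$$G\le5\alpha\beta\sqrt{m\chi}\,\big(\beta^2m\chi\sqrt n\big)^{k-2}.\tag{5}$$

For fixed $m$ and $n$, covering a fixed cost of effort therefore takes payments of order $\beta^{-(2k-3)}$. Under self-prediction, order $\beta^{-1}$ suffices.

### 4.3. Limiting cases

Bound (5) does not apply once $\beta^2m\chi\sqrt n>1$. Part of the loss, however, persists for every fixed batch size.

THEOREM 4.5. *Let a fixed-batch mechanism satisfy the hypotheses of Theorem 4.4(b), with any $m$ and $n$. Then $G\le0$ for every $\beta\in(0,1]$ and every crowd with these $\pi,R$ in which some $u_z$ is zero, or all the $u_y$ are collinear.*

The first case arises when workers choose an answer such as "cannot tell" at a rate unrelated to the task. The second arises when their answers depend on the task only through one yes/no property. PTSC has a positive premium in both cases, provided some answer is informative.

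Next, the exponent does not come from nearly singular crowds or from negligible gains from lying.

PROPOSITION 4.6. *Fix $k\ge3$, $\pi$, $R$ and $\Delta>1$, and let $\nu=R$. There are $\eta>0$ and a finite set $\mathcal U$ of crowds with these $\pi,R$, each with invertible $C$ and satisfying (2), with the following property. For every mechanism that is $(\alpha,n)$-bounded at $R$, whatever $m$, $n$ and $\alpha$ are, at least one of these statements holds:*

1. *Bound (5) holds throughout the range of Theorem 4.4.*
2. *In one crowd of $\mathcal U$, some lie is strictly profitable for all sufficiently small $\beta$. Its gain is at least $\eta$ times the premium of any crowd with the same $\pi,R,\beta$.*

Two of our assumptions cannot be dropped. First, suppose $\beta$ and $R=\nu$ are known exactly. Given a peer answer $y$ and two answers $a,b$ to a reference task, pay
$$\frac{2\cdot\mathbb 1_{y=z}}{R(z)}-\frac1\beta\left(\frac{\mathbb 1_{a=b=z}}{R(z)^2}-1\right).$$
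The expectation is $2+\beta(\|u_x\|^2-\|u_x-u_z\|^2)$. This rule is truthful for every crowd and has $G/\alpha=\Omega(\beta^2)$.

Second, suppose a worker shares $2k$ tasks with one peer, who either works on all of them or guesses on all of them. Guessers then only multiply the expected payment of [Kong 2020] by $\beta$.

### 4.4. Optimality

Theorem 4.1 shows that self-prediction cannot be weakened cheaply. It could still be exchanged for an incomparable condition. For example, the two-task rule in [Radanovic et al. 2016, Section 4.5] is truthful when $x$ maximizes $P(z|x)-P(z)$. The collusion resistance of PTSC excludes such alternatives.

Call a mechanism *optimal* in a population if the following holds for all $x,z$ and every stochastic matrix $S$. An informed worker with evaluation $x$ who reports $z$, while all other workers pass their answers through $S$, expects no more than under honest reporting. This is the comparison made in [Radanovic et al. 2016, Section 4]. It is made after the evaluation is known, and all other workers use the same $S$.

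A mechanism *serves* a crowd if it is optimal there for $\nu=R$ and all sufficiently small $\beta$.

THEOREM 4.7. *Let $k\ge3$ and consider crowds with frequencies $R$. Suppose a mechanism that is $(\alpha,n)$-bounded at $R$ serves all such crowds with $C$ in some neighborhood of the identity. If it also serves one that is not self-predicting, then $G\le O(\beta^2)$ for every such crowd, with $\nu=R$.*

*Conversely, sequential PTSC serves every self-predicting crowd, with $G=\beta\sum_xR(x)\|u_x\|^2$.*

## 5. CONCLUSIONS

When workers answer once and the share of guessers is uncertain, self-prediction marks a limit for all mechanisms satisfying (3). Up to that limit, the reward for effort can be linear in the informed fraction. Just beyond it, the best exponent is $2k-3$.

We have not determined the best premium when $\beta^2m\chi\sqrt n>1$, apart from Theorem 4.5. Our constants are not optimized in $k$, and Algorithm 2 is meant to establish tightness rather than for deployment. It would also be interesting to know how the exponent falls when each worker may answer a few tasks.

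## REFERENCES

A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. 2026. Sample Complexity of Peer Prediction. arXiv:2608.16838.

A. Dasgupta and A. Ghosh. 2013. Crowdsourced Judgement Elicitation with Endogenous Proficiency. In *WWW*.

A. P. Dawid and A. M. Skene. 1979. Maximum Likelihood Estimation of Observer Error-Rates Using the EM Algorithm. *Applied Statistics* 28.

B. Faltings, R. Jurca, and G. Radanovic. 2017. Peer Truth Serum: Incentives for Crowdsourcing Measurements and Opinions. arXiv:1704.05269.

R. Frongillo and J. Witkowski. 2017. A Geometric Perspective on Minimal Peer Prediction. *ACM Trans. Econ. Comput.* 5.

J. B. S. Haldane. 1945. On a Method of Estimating Frequencies. *Biometrika* 33.

V. Kamble, D. Marn, N. Shah, A. Parekh, and K. Ramchandran. 2018. A Truth Serum for Large-Scale Evaluations. arXiv:1507.07045.

Y. Kong. 2020. Dominantly Truthful Multi-task Peer Prediction with a Constant Number of Tasks. In *SODA*.

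Y. Kong. 2026. Limits of Finite-Sample Dependence Measures under Data Processing Inequality. arXiv:2606.14225.

G. Radanovic, B. Faltings, and R. Jurca. 2016. Incentives for Effort in Crowdsourcing using the Peer Truth Serum. *ACM Trans. Intell. Syst. Technol.* 7.

G. Schoenebeck and F.-Y. Yu. 2021. Learning and Strongly Truthful Multi-Task Peer Prediction: A Variational Approach. In *ITCS*.

V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. 2016. Informed Truthfulness in Multi-Task Peer Prediction. In *EC*.

S. Zheng, F.-Y. Yu, and Y. Chen. 2021. The Limits of Multi-task Peer Prediction. In *EC*.

---

# Appendix

## A. NOTATION

Except in the proof of Theorem 4.7, $\pi$ and $R$ are fixed.

| Symbol | Definition |
|---|---|
| $E$ | Functions $f$ of $\theta$ with $\langle1,f\rangle=0$; dimension $k-1$ |
| $V$ | Tuples $v\in E^k$ with $\sum_yR(y)v_y=0$; the blocks $v_1,\dots,v_{k-1}$ are free coordinates |
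| $\chi(v)$ | $\max_\theta\sum_yR(y)\lvert v_y(\theta)\rvert^2$, also for complex $v$ |
| $\Omega$ | The convex open set of $v\in V$ with $m\chi(v)\sqrt n<1$ |
| $U_z(v)(\theta)$ | Expected payment for report $z$ on a task with correct answer $\theta$, when all other workers have confusion matrix $R(y)(1+v_y(\cdot))$ |

Crowds correspond to the points $u\in V$ with all entries at least $-1$. When $\nu=R$, a random worker is described by $v=\beta u$. An informed worker with evaluation $x$ has posterior $\pi(\theta)(1+u_x(\theta))$, so for report $z$ she expects
$$\langle1+u_x,\,U_z(\beta u)\rangle.\tag{6}$$
Guessing from $R$ earns $\sum_xR(x)\langle1,U_x(\beta u)\rangle$. Hence
$$G\le g(\beta):=\sum_xR(x)\langle u_x,U_x(\beta u)\rangle.\tag{7}$$

## B. PROOFS

We start with an analytic lemma and an algebraic lemma.

LEMMA B.1. *Let the mechanism be $(\alpha,n)$-bounded at $R$. Then $U_z$ extends continuously to the complex points of $V$ with $m\chi(v)\sqrt n\le1$, and holomorphically to the interior of that set. For every crowd $u$ and complex $\beta$ with $|\beta|^2m\chi(u)\sqrt n\le1$,*
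$$|g(\beta)|\le5\alpha|\beta|\sqrt{m\chi(u)}.\tag{8}$$

PROOF. Put $t=m\chi(v)\le n^{-1/2}$. Relative to $\mathbb E_0$, the likelihood ratios of the peers' answers and of one reference task are
$$A_\theta=\prod_{i=1}^{m-1}(1+v_{y_i}(\theta)),\qquad\Lambda=\sum_\theta\pi(\theta)\prod_{i=1}^m(1+v_{y_i}(\theta)).$$
We use the same formulas for complex $v$. Let $\kappa(\theta,\theta')=\sum_yR(y)v_y(\theta)\overline{v_y(\theta')}$. Then $|\kappa|\le\chi(v)$, and $\kappa$ has mean zero under $\pi\otimes\pi$. Therefore
$$\mathbb E_0|\Lambda|^2=\mathbb E_{\theta,\theta'}(1+\kappa)^m\le e^t-t\le1+t^2\le e^{1/n},$$
$$\mathbb E_0|A_\theta-1|^2=(1+\kappa(\theta,\theta))^{m-1}-1\le2t.$$

Let $A$ be any function of the peers' answers, and let $\Lambda_j$ belong to reference task $j$. The sequence $|A\Lambda_1\cdots\Lambda_j|^2e^{-j/n}$ is a nonnegative supermartingale in $j$. Cauchy–Schwarz and optional stopping give
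$$\sum_{j\ge j_0}\mathbb E_0\big[|\tau_zA\Lambda_1\cdots\Lambda_j|;N=j\big]\le\Big(\mathbb E_0[\tau_z^2e^{N/n};\,j_0\le N<\infty]\cdot\mathbb E_0|A|^2\Big)^{1/2}.\tag{9}$$

Now
$$U_z(v)(\theta)=\sum_{j\ge0}\mathbb E_0[\tau_zA_\theta\Lambda_1\cdots\Lambda_j;\,N=j].\tag{10}$$
Each term is a polynomial in $v$, and the series converges uniformly by (3) and (9). This proves the first claim.

Since $\langle u_x,1\rangle=0$, replacing $A_\theta$ by $A_\theta-1$ in (10) leaves $g$ unchanged. By (9), the modified series has modulus at most $\alpha\sqrt{2et}$. Finally, $\sum_xR(x)|u_x(\theta)|\le2$ and $2\sqrt{2e}<5$, which gives (8). □

The next lemma uses a pattern found in [Kong 2026] and [Aznag et al. 2026]: nonnegativity forces zeros to be double, and double zeros force a high degree. Here the zeros come from uncertainty about $\beta$.

For maps $F_1,\dots,F_k$ from a subset of $V$ to functions of $\theta$, define
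$$H_{xz}=\langle1,F_x-F_z\rangle,\qquad K_{xz}=\langle v_x,F_x-F_z\rangle,\qquad T=\sum_xR(x)\langle v_x,F_x\rangle.$$
For every $z$, using $\sum_xR(x)v_x=0$, we have
$$T=\sum_xR(x)K_{xz},\qquad H_{xy}=H_{xz}-H_{yz}.\tag{11}$$

LEMMA B.2. *Let the $F_z$ be real-analytic on a convex open set $W\subseteq V$ containing 0. Suppose that for each pair $x\ne z$ there are an open set $O\subseteq W$ containing a point with $v_x=v_z$, and a nonempty open interval $\Sigma\subseteq(0,\infty)$, such that*
$$\langle1+sv_x,\,F_x(v)-F_z(v)\rangle\ \ge\ 0\ \ge\ \langle1+sv_z,\,F_x(v)-F_z(v)\rangle\tag{12}$$
*for all $v\in O$ and $s\in\Sigma$. Then:*

*(i) $H_{xz}$, $K_{xz}$ and their gradients vanish at every $v\in W$ for which $v_z$ is a real multiple of $v_x$.*

*(ii) The Taylor series of $T$ and of every $H_{xy}$ at 0 have no terms of degree below $2k-2$.*

PROOF. *Part 1: local ties.* Fix $x\ne z$ and distinct $s_1,s_2\in\Sigma$. For $c$ near 1, both $cs_1$ and $cs_2$ lie in $\Sigma$. Let $v\in O$ satisfy $v_z=cv_x$.

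The left expression in (12) at $s=cs_i$ equals the right expression at $s=s_i$. Both are therefore zero. So the function $H_{xz}+cs_iK_{xz}$, which is nonnegative on $O$, attains its minimum 0 at $v$, and its gradient vanishes there. Using $i=1,2$, we conclude that $H_{xz}$, $K_{xz}$ and their gradients all vanish at $v$.

*Part 2: continuation.* Choose $b\notin\{x,z\}$, which is possible since $k\ge3$. For $c\in\mathbb R$ and $v'=(v_y)_{y\ne z,b}\in E^{k-2}$, define $\Phi(c,v')\in V$ by setting $v_z=cv_x$ and solving $\sum_yR(y)v_y=0$ for $v_b$.

The map $\Phi$ is polynomial, and linear in $v'$. The open set $\Phi^{-1}(W)$ is connected, because it contains $\mathbb R\times\{0\}$ and is closed under shrinking $v'$ toward 0. Compose $H_{xz}$, $K_{xz}$ and their gradients with $\Phi$. By Part 1, these analytic functions vanish on a nonempty open subset of $\Phi^{-1}(W)$. They therefore vanish on all of it, which proves (i).

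*Part 3: counting degrees.* Take $c=0$. For every $x$, the functions $H_{xz}$ and $K_{xz}$ vanish with their gradients on $\{v_z=0\}$. By (11), so do $T$ and every $H_{xy}$, and this holds for every $z$.

In the free coordinates $v_1,\dots,v_{k-1}$, each Taylor monomial of these functions must then have degree at least 2 in each of the $k-1$ blocks. This proves (ii). □

For finite $\Delta>1$, define the open set
$$\mathcal D=\{u\in V:\ \text{all entries exceed }-1,\ \ \langle u_a,u_b\rangle<\Delta\|u_a\|^2\text{ for all }a\ne b\}.$$
If $\Delta=\infty$, we use any finite value above 1 instead.

For each pair $x\ne z$, the set $\mathcal D$ contains points arbitrarily close to 0 with $u_x=u_z$. To see this, put $r=R(x)+R(z)<1$ and take a small nonzero $f\in E$. Set $u_x=u_z=(1-r)f$, and $u_y=-rf$ for all other $y$. Every $u_a$ is nonzero, and each $\langle u_a,u_b\rangle$ is either negative or equal to $\|u_a\|^2$. We call these *twin points*.

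### Proof of Theorem 4.4

Part (a) follows from (7) and (8).

For part (b), fix $\beta_0\in B$. For each pair $x\ne z$, choose a twin point $u^*\in\mathcal D\cap\Omega$. The map $(v,s)\mapsto(sv,1/s)$ is continuous and sends $(\beta_0u^*,1/\beta_0)$ into the open set $\mathcal D\times B$. Hence it maps some neighborhood $O\times\Sigma$ of that point, with $O\subseteq\Omega$, into $\mathcal D\times B$.

By (6), truthfulness for the crowd $sv$ with informed fraction $1/s$ gives (12) for $F=U$. Lemma B.2 applies with $W=\Omega$. Since $T(\beta u)=\beta g(\beta)$, the function $g$ has a zero of order at least $2k-3$ at $\beta=0$, for every crowd $u$.

If $\chi=0$, then $g=0$ and we are done. Otherwise let $\rho=(m\chi\sqrt n)^{-1/2}$. The maximum principle for $g(\beta)/\beta^{2k-3}$ on the disc $|\beta|\le\rho$, together with (8), gives
$$|g(\beta)|\le5\alpha\rho\sqrt{m\chi}\,(|\beta|/\rho)^{2k-3}=5\alpha|\beta|\sqrt{m\chi}\,\big(|\beta|^2m\chi\sqrt n\big)^{k-2}.$$
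With (7), this is (5). □

### Proof of Theorem 4.5

For a fixed batch, (10) is a finite sum. So $U$ is a polynomial, and Lemma B.2 applies with $W=V$.

If $u_z=0$, then $K_{xz}(\beta u)=0$ for all $x$ by Lemma B.2(i). The same holds for every $z$ if all the $u_y$ are nonzero and collinear. In both cases (11) gives $T(\beta u)=0$, and (7) gives $G\le0$. □

### Proof of Proposition 4.6

*Part 1: every rule of low degree invites a lie.* Let $F=(F_z)$ consist of homogeneous polynomial maps of degree $d<2k-3$, not all equal. We claim that there are $u\in\mathcal D$ and $x,z$ with
$$\langle1+u_x,\,F_z(u)-F_x(u)\rangle>0.\tag{13}$$

Suppose not. By homogeneity, (12) then holds near each twin point, for $s$ near 1. The polynomials $H_{xy}$ and $T$ have degrees $d$ and $d+1$, both below $2k-2$. By Lemma B.2 they vanish identically.

It follows that all $K_{xz}$ are nonnegative on $\mathcal D$. By (11) they vanish there, and hence everywhere. Thus $\langle1+u_x,F_y(u)-F_z(u)\rangle=0$ for all $x,y,z$ and $u$. For a dense set of $u$, the $k$ functions $1+u_x$ form a basis. So all the $F_z$ are equal, a contradiction.

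Since (13) is an open condition, we may take $u$ to have invertible $C$.

*Part 2: compactness.* For each $d<2k-3$, fix a norm on the finite-dimensional space of such tuples with $F_1=0$. Its unit sphere is covered by the open sets defined by (13). Take finite subcovers for all $d$. This yields a finite set $\mathcal U\subset\mathcal D$ and $\eta_0>0$ such that, for every such $F$, the left side of (13) is at least $\eta_0\|F\|$ for some $u\in\mathcal U$ and some $x,z$.

The set of crowds is compact. So there is also a constant $L>0$ with $|T(u)|\le L\|F\|$ for all crowds $u$ and all these $F$.

*Part 3: the alternative.* Suppose that the differences $U_z-U_1$ have no Taylor term of degree below $2k-3$. Since $g(\beta)=\sum_xR(x)\langle u_x,(U_x-U_1)(\beta u)\rangle$, the function $g$ vanishes to order $2k-3$. Bound (5) follows as in Theorem 4.4.

Otherwise, let $F$ be the lowest nonzero homogeneous part of these differences, of degree $d<2k-3$. By (6), some lie in some crowd of $\mathcal U$ gains at least $(\eta_0\|F\|-o(1))\beta^d$. By (7), the premium is at most $(L\|F\|+o(1))\beta^d$, uniformly over crowds. Take $\eta=\eta_0/(2L)$. □

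### Proof of Proposition 4.2

The test in step 2 succeeds with probability $(k-1)!\prod_{y\ne z}P(y)$, independently of $p$ and $p'$. The mean of $p(z)-p'(z)$ is $P(z|x)-P(z)$ for an informed worker and 0 for a guesser. This gives the expected payments, and (1) with $\Delta=1$ gives truthfulness. Under $\mathbb E_0$, the variables $p(z)$ and $p'(z)$ are independent, with equal means and variances at most $1/h$. □

### Proof of Proposition 4.3

*Expected payments.* Let $M=\beta I_k+(1-\beta)\mathbf 1\nu^\top$. Then
$$\det M=\beta^{k-1},\qquad M^{-1}=\beta^{-1}\big(I_k-(1-\beta)\mathbf 1\nu^\top\big).$$
Two answers to one task have the symmetric joint distribution $Q=M^\top JM$. Thus $\mathbb E[a_ib_i^\top]=Q$ and $Q\mathbf 1=P$. The worker's posterior is the vector $\mu=M^\top Je_x/R(x)$.

Expand both determinants and use the independence of the tasks. Each summand of the payment has expectation
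$$(k-1)!\,\big(\operatorname{adj}(Q)(\mu-P)\big)_z.$$
For a guesser, $\mu$ is replaced by $P$ and this is 0. If $C$ is invertible, then
$$Q^{-1}(\mu-P)=\frac{M^{-1}e_x}{R(x)}-\mathbf 1=\frac{e_x-P(x)\mathbf 1}{\beta R(x)},\qquad\det Q=\beta^{2k-2}\det J.$$
This gives (4), and the singular case follows by continuity. Truthfulness holds because $\det J=(\det C)^2\prod_\theta\pi(\theta)\ge0$. Averaging (4) over $x$ with $z=x$ gives $G$.

*Second moment.* Under $\mathbb E_0$, all the vectors $a_i,b_i,p,p'$ are independent. Each equals $R$ plus a mean-zero error whose expected squared Euclidean length is at most $1/h$.

Expand $\det[e_z,(a_i)_{i\in I}]$ multilinearly. Terms containing $R$ twice vanish, which leaves $k$ mutually orthogonal terms. By Hadamard's inequality, the second moment of this determinant is at most $kh^{-(k-2)}$. Likewise, that of the other determinant is at most $(2/h)\,kh^{-(k-2)}$. Each summand therefore has second moment at most $2k^2h^{-(2k-3)}$.

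If $|I\setminus I'|\ge2$, the summands for $I$ and $I'$ are orthogonal: averaging over the $a_i$ with $i\in I\setminus I'$ produces two equal columns. In every other pair, $I'$ contains one of the $k-1$ subsets of $I$ of size $k-2$. Such pairs make up a fraction at most $(k-1)\big(\frac{k-1}{n-1}\big)^{k-2}$ of all pairs. Applying Cauchy–Schwarz to them gives the bound. □

### Proof of Theorem 4.1

The upper bounds are Theorem 4.4. For the lower bounds, both algorithms have $N\le n$, so they satisfy (3) with $\alpha^2$ equal to the stated second-moment bounds. Note also that $h\ge m/3$.

Algorithm 1 has $G=(k-1)!\prod_yR(y)\cdot\beta\sum_xR(x)\|u_x\|^2$ and $\alpha=O(m^{-1/2})$. Algorithm 2 has $G=\Theta(\beta^{2k-3})$ and $\alpha=O\big(m^{-(2k-3)/2}n^{-(k-2)/2}\big)$. Dividing gives the two rates. □

### Proof of Theorem 4.7

*Part 1: the first-order payment.* The ratio $\Lambda$ has no term linear in $v$. Differentiating (10) term by term gives
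$$U_z(v)(\theta)=c_z+\sum_yR(y)v_y(\theta)f_z(y)+O(\chi(v)),$$
where $c_z=\mathbb E_0[\tau_z]$ and $f_z(y)=\sum_i\mathbb E_0[\tau_z\mid\text{peer }i\text{ answers }y]$. Neither $c_z$ nor $f_z$ depends on $\pi$ or $C$.

Write $\ell_x(y)=\langle u_x,u_y\rangle$ and $(f,f')_R=\sum_yR(y)f(y)f'(y)$. Note that $(\ell_x,1)_R=0$. Suppose the other workers apply a stochastic matrix $S$ that preserves $R$. A worker with evaluation $x$ who reports $z$ then expects
$$c_z+\beta\,(\ell_x,Sf_z)_R+O(\beta^2).$$
Letting $\beta\to0$ in a served crowd shows that all the $c_z$ are equal. Hence every served crowd satisfies
$$(\ell_x,Sf_z)_R\le(\ell_x,f_x)_R.\tag{14}$$

For small $t>0$, let $S_{ab}$ change $a$ to $b$ with probability $t/R(a)$, change $b$ to $a$ with probability $t/R(b)$, and otherwise keep the answer. This matrix preserves $R$. With $z=x$, inequality (14) becomes
$$(\ell_x(a)-\ell_x(b))\,(f_x(a)-f_x(b))\ge0.\tag{15}$$

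*Part 2: nearly perfect crowds.* For distinct $x,a,b$, consider the crowd with $\pi=R$ and $C=S_{xa}$. It is served when $t$ is small. It has $\ell_x(b)=-1$, while $\ell_x(x)$ and $\ell_x(a)$ exceed $-1$.

By (15), $f_x(a)\ge f_x(b)$ and $f_x(x)\ge f_x(b)$. As $a$ and $b$ were arbitrary, $f_x$ is constant away from $x$ and at least as large at $x$.

*Part 3: one violation.* Suppose a served crowd has $\ell_x(y)>\ell_x(x)$. Then (15) gives $f_x(y)\ge f_x(x)$. So $f_x$ is constant, and the right side of (14) is 0.

Fix any $z$ and put $\bar f=f_z-(f_z,1)_R$. For small $t>0$, the matrix
$$S(a,b)=R(b)\big(1+t\,\ell_x(a)\bar f(b)\big)$$
is stochastic and preserves $R$. Inequality (14) gives $t\,(\ell_x,\ell_x)_R\,(\bar f,\bar f)_R\le0$. Since $\ell_x\ne0$, we get $\bar f=0$.

Thus every $f_z$ is constant and $U$ has no linear term. By (7), $G\le O(\beta^2)$.

*Part 4: the converse.* This is the computation of [Radanovic et al. 2016]. Under any $S$, a report $z$ that nobody else makes earns $-1$. Any other report earns
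$$\frac{\sum_yP(y|x)S(y,z)}{\sum_yP(y)S(y,z)}-1.$$
This is a weighted average of the numbers $P(y|x)/P(y)-1$. Under self-prediction it is at most the honest payment $\beta\|u_x\|^2$. Under honest reporting guessers earn 0, so averaging over $x$ gives the stated premium. □
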